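\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\mix}{\vartheta}
\newcommand{\tmix}{\widetilde{\vartheta}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\bc}{\bar{c}}
\newcommand{\be}{\bar{e}}
\DeclareMathOperator{\tran}{Tran}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\title{Learning Arbitrary Probabilistic Grammars and\\ Hierarchical Mixtures from Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider statistical mixtures whose constituents are defined in terms of one another. The constituents are the distributions over strings generated by the nonterminals of an unknown probabilistic context-free grammar in Chomsky normal form. A $2$-snapshot of the mixture is a pair of phrases derived independently from one random nonterminal. Neither the nonterminal nor any parse tree is revealed.

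We show that sentences and $2$-snapshots suffice to learn the distribution of sentences, in total variation distance, in polynomial time. The grammar may be ambiguous, and no rank, separation or anchor condition is imposed. The running time depends only on the alphabet size, the sentence length, the accuracy, and the least probability with which a nonterminal is chosen for a snapshot. With $1$-snapshots the task is as hard as learning noisy parities. As a consequence, hierarchical mixtures of any depth, with arbitrary singular transition matrices, can be learned from ordinary samples in time polynomial in the analogous parameters. With snapshots of logarithmic size we also recover the mixture itself in transportation distance.
\end{abstract}

\section{Introduction}

This paper is about learning, from unlabeled samples, a mixture of discrete distributions whose constituents are built out of each other. Such mixtures appear whenever data has several layers of latent structure. In a basic topic model, for instance, a document has a hidden topic and its words are drawn independently from that topic. In a richer model the document has sections with topics of their own, a section has sentences, and a sentence has noun phrases that contain smaller noun phrases. Each hidden category is then a distribution over strings, obtained by mixing concatenations of other categories. The standard formalism for this is the {\em probabilistic context-free grammar}. Learning one from its sentences is believed to be intractable~\cite{KMRRSS94}.

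For mixtures with a single layer, Li, Rabani, Schulman and Swamy~\cite{LRSS15}, following~\cite{RSS14}, showed that structural assumptions can be traded for {\em snapshots}, that is, small groups of draws from the same hidden constituent. Their bounds are polynomial in the size of the domain, which for strings is exponential. We show that the same trade can be made for every grammar, in polynomial time, with snapshots of size two.

\paragraph{The mixture model.}
A {\em grammar} has an alphabet $[n]$, a set $[k]$ of nonterminals, and a start symbol $\sigma_0\in[k]$. A nonterminal $\sigma$ is rewritten as a pair of nonterminals $\tau\tau'$ with probability $R_\sigma(\tau,\tau')$, or as a letter $a$ with probability $R_\sigma(a)$. We assume that the derivation from each nonterminal ends with probability one. Its result is a random string, whose distribution $p^\sigma$ we call a {\em constituent}. A {\em sentence} is a draw from $p^{\sigma_0}$.

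Let $\mix$ be a mixture that places an unknown weight $\pi_\sigma\ge\omega$ on each $p^\sigma$. In particular $k\le 1/\omega$. A {\em $K$-snapshot} is obtained by drawing $\sigma$ from $\pi$ and then $K$ independent strings from $p^\sigma$, and $K$ is called the {\em aperture}. The learner sees only the strings. Thus a $2$-snapshot is a pair of phrases that can be substituted for one another, with no indication of their category or their internal structure. Substitutability of this kind is the basis of distributional linguistics~\cite{Har54}.

\paragraph{Our results.}
The main result (Theorem~\ref{thm:main}) is an algorithm that learns $p^{\sigma_0}$ within total variation distance $\eps$ from sentences and $2$-snapshots. It runs in time $\poly(n,N,1/\omega,1/\eps)$, where $N$ bounds the length of most sentences. If the nonterminal of a snapshot is chosen uniformly, this is $\poly(n,N,k,1/\eps)$ for {\em every} grammar. Rule probabilities may be arbitrarily small, constituents may be linearly dependent, and a sentence may have exponentially many parses. To our knowledge, no polynomial-time algorithm was known for general grammars from any form of passive data that hides both the nonterminals and the parse trees. The aperture cannot be lowered to one unless noisy parities are easy to learn (Proposition~\ref{prop:hard}).

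In some models the snapshots are already present in ordinary data. A {\em hierarchical mixture} is a mixture of mixtures of mixtures, and so on to depth $d$. Equivalently, it is a broadcast process on a tree, with an arbitrary transition matrix at each level, of which only the $N$ leaves are seen. Sibling subtrees form $2$-snapshots. We deduce that the law of the leaves can be learned from ordinary samples in time $\poly(n,N,1/\omega,1/\eps)$, where $\omega$ is the least frequency of a hidden type (Theorem~\ref{thm:hier}). The degree of the polynomial does not depend on the depth, and the transition matrices may be singular.

Finally, with aperture $O(\eps^{-2}\log k)$ we recover $\mix$ itself within transportation distance $\eps$, again in polynomial time (Theorem~\ref{thm:tran}). This is the guarantee sought in~\cite{LRSS15}, now for constituents that live on an exponentially large domain.

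The results have three limitations. First, the bounds of~\cite{LRSS15} do not involve the least weight, whereas ours do, and we do not know whether this is necessary. Second, our hypothesis can be evaluated and sampled efficiently but is not itself a grammar. Third, the snapshots must cover all nonterminals of the grammar in its binary form, including any that were introduced to break up long rules. We have also made no attempt to reduce the degree of the polynomial, which is very large.

\paragraph{Our techniques.}
For a string $y$, let $\beta(y)\in\R^k$ list its probabilities under the $k$ constituents. A {\em test} is a bounded function on strings, and its {\em signature} is the vector of its $k$ expectations. As in~\cite{LRSS15}, $2$-snapshots reveal the inner products of signatures. We look for a short list of tests, and for a way of writing $\beta(y)$ as a combination of their signatures with moderate coefficients. The obvious approach builds the tests for long strings from the estimates for short ones. It loses a polynomial factor in accuracy at each level of the derivation, which is too much even for balanced trees. We therefore need a procedure that corrects its own errors. It has three ingredients.

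First, for each input string we solve one least-squares problem over the entire parse chart. Its residuals measure how far the proposed combinations are from satisfying the inside recurrence. They can be computed without knowing the rules or the split points, by concatenating independent snapshots. Small residuals certify accuracy, because they propagate through the true grammar, which amplifies them only polynomially (Lemma~\ref{lm:sound}).

Second, the inside recurrence is quadratic, so we linearize it around the estimates already obtained for shorter substrings. This is a step of Newton's method. The old errors enter only through their squares, and this pays for all the polynomial losses.

Third, if the residuals cannot be made small, then duality supplies a missing test. We average the optimal residuals over random contexts of a phrase, and show that the resulting test has a signature outside the ellipsoid spanned by the current ones (Lemma~\ref{lm:progress}). Adding it doubles a determinant, which can happen only polynomially many times. In order to generate the contexts, we learn the marginals of a sentence on all intervals, in order of length.

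Several of these ideas have precedents. Growing a set of tests until a hypothesis becomes consistent goes back to Angluin~\cite{Ang87}. Solving a convex program at evaluation time to stop errors from compounding is due to Liu and Moitra~\cite{LM24}. Representing high tensor powers through recursively computed subspaces is due to Liu and Li~\cite{LL22}; see also~\cite{DK24}. Newton's method was used in~\cite{EY09} to compute with a {\em known} grammar, and the determinant potential is standard in linear bandits~\cite{DHK08}.

\paragraph{Related work.}
Single-layer mixtures of $k$ distributions on $[n]$ can be learned with aperture $2k-1$~\cite{RSS14,LRSS15}, and $(k/\eps)^{O(k)}$ snapshots of that size suffice~\cite{FL23}. For single-layer Gaussian location mixtures there are bounds polynomial in $k$~\cite{LL22,DK24,DD26}.

Hidden Markov models correspond to grammars that branch only to the right. They can be learned from samples under nonsingularity or related assumptions~\cite{MR06,HKZ12,SKLV17}, and without such assumptions they encode noisy parities~\cite{KMRRSS94,MR06}. Kakade, Krishnamurthy, Mahajan and Zhang~\cite{KKMZ23} proposed learning them from adaptive conditional queries, and Liu and Moitra~\cite{LM24} showed that such queries suffice for every distribution of low sequential rank. This is the closest earlier result in spirit. It does not apply to grammars, whose sequential rank can be exponential, as it is for palindromes. Two continuations of one hidden state also play a role in Cheng's learner for random automata~\cite{Che26}.

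For context-free grammars, even membership queries do not remove cryptographic hardness~\cite{AK95}. Efficient algorithms are known when the learner may ask about named nonterminals~\cite{Ang87b} or about unlabeled parse trees~\cite{Sak90}. The spectral algorithm of~\cite{CSCFU14} observes parse trees, and its sample size depends on least singular values. The guarantees for unparsed strings concern restricted classes, such as substitutable languages~\cite{CE07}, anchored grammars~\cite{CF20}, and the identifiable families of~\cite{HKL12}. For broadcast processes on trees, Mossel and Roch~\cite{MR06} require nonsingular transition matrices. Koehler and Mossel~\cite{KM22} reconstruct an unknown tree whose edges share one possibly singular matrix, with bounds that depend on that matrix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\TV(P,Q)=\frac12\|P-Q\|_1$. For two mixtures, $\tran(\mix,\tmix)$ is the least value of $\Exp\|p-\widetilde p\|_1$ over all couplings of $p\sim\mix$ and $\widetilde p\sim\tmix$. A distribution over strings is {\em explicit} if it is given by a polynomial-time procedure that computes the probability of any string and of any prefix. Such a distribution can be sampled, also conditionally on a prefix.

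\paragraph{Inside vectors.}
Let $H$ be $\R^k$ with the inner product $\langle g,g'\rangle=\sum_\sigma\pi_\sigma g(\sigma)g'(\sigma)$. Tensor products and direct sums carry the induced inner products, and spaces of coefficients carry the standard one. We use $\|\cdot\|$ for all these norms and for the associated operator norms, and $*$ for adjoints. Absolute values and inequalities of vectors are entrywise. For $g$ in $H$ or $H\otimes H$,
\begin{equation}\label{eq:norms}
\|g\|\le\|g\|_\infty\le\|g\|/\omega .
\end{equation}
Define $R:H\otimes H\to H$ by $(Rg)(\sigma)=\sum_{\tau,\tau'}R_\sigma(\tau,\tau')g(\tau,\tau')$. This map preserves nonnegativity, and $\|Rg\|_\infty\le\|g\|_\infty$. The vectors $\beta(y)=(p^\sigma(y))_{\sigma}\in H$ satisfy the {\em inside recurrence}~\cite{Bak79}
\begin{equation}\label{eq:inside}
\beta(y)=\sum_{y=y'y''}R\bigl(\beta(y')\otimes\beta(y'')\bigr)\qquad(|y|\ge2),
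\end{equation}
where $y'$ and $y''$ are nonempty. Let $s_\ell=\sum_{|y|=\ell}\beta(y)$. Sums over $i+j=\ell$ always have $i,j\ge1$. The three lemmas of this section are elementary, and are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lm:green}
Define $F_1,F_2,\ldots\in H$ by $F_\ell=\mathbf 1+\sum_{i+j=\ell}R(F_i\otimes s_j+s_i\otimes F_j)$. Then $\|F_\ell\|_\infty\le\ell^2$.
\end{lemma}

\paragraph{Tests.}
A {\em test} is a randomized procedure that maps strings to $[-1,1]$. We write $f(y)$ for its expected output on $y$. Given a list of tests $f_1,\ldots,f_m$ and $c\in\R^m$, put $f_c=\sum_j c_jf_j$ and
$$
A_\ell\,c=\sum_{|y|=\ell}f_c(y)\beta(y)\in H,\qquad
B_{i,j}\,c=\sum_{|y|=i,\ |y'|=j}f_c(yy')\,\beta(y)\otimes\beta(y')\in H\otimes H .
$$
All entries of the matrices $A_\ell$ and $B_{i,j}$ lie in $[-1,1]$. For $\ell\ge2$, let $H_\ell$ be the direct sum of $\ell-1$ copies of $H\otimes H$, and define
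$$
W_\ell\,c=(B_{1,\ell-1}c,\ldots,B_{\ell-1,1}c)\in H_\ell,\qquad
T(g_1,\ldots,g_{\ell-1})=\sum_i Rg_i\in H .
$$
By \eqref{eq:norms}, the norm of $T$ on $H_\ell$ is at most $\sqrt\ell/\omega$. By \eqref{eq:inside},
\begin{equation}\label{eq:AB}
A_\ell=\sum_{i+j=\ell}RB_{i,j}=TW_\ell\qquad(\ell\ge2).
\end{equation}
Finally, define $U_{i,j}:\R^m\oplus(\R^m\otimes\R^m)\to H\otimes H$ by $U_{i,j}(c,c')=B_{i,j}c+(A_i\otimes A_j)c'$. The learner knows none of these maps, but it can estimate the Gram matrix of $U_{i,j}$.

\begin{lemma}\label{lm:gram}
Using $\poly(m,1/\xi,\log(1/\alpha))$ $2$-snapshots and calls to the tests, one can compute a matrix $\widehat G_{i,j}$ that, with probability at least $1-\alpha$, equals $U_{i,j}^*U_{i,j}+E_{i,j}$ with $0\prec E_{i,j}\preceq\xi^2\,\mathrm{Id}$.
\end{lemma}

\begin{lemma}\label{lm:det}
Let $\Sigma\succ0$, and let $g_1,\ldots,g_D$ be vectors such that $\|\Sigma^{-1/2}g_j\|\ge D$ for some $j$. Let $g=\frac1D\sum_j\zeta_jg_j$ for independent uniform signs $\zeta_j$. Then $\det(\Sigma+gg^*)\ge2\det\Sigma$ with probability at least $1/2$.
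\end{lemma}

\section{Learning a grammar from 2-snapshots}\label{sec:main}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\mix$ be a mixture of the constituents of an arbitrary grammar, with all weights at least $\omega$. Suppose that a sentence is longer than $N$ with probability at most $\eps/4$. Given $n,N,\omega,\eps$, independent sentences, and independent $2$-snapshots of $\mix$, one can compute in time $\poly(n,N,1/\omega,1/\eps)$ an explicit distribution $\tP$ such that $\TV(p^{\sigma_0},\tP)\le\eps$ with probability at least $1-\eps$.
\end{theorem}

Each sentence length is treated separately. Until the end of the proof of Proposition~\ref{prop:fixed}, we fix a length $N\ge2$, let $\lambda>0$ be the probability that a sentence has this length, and let $P$ be the law of a sentence conditioned on having it. For a sufficiently large absolute constant $C_0$, the parameters are an integer $Z$ and four powers of it:
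\begin{equation}\label{eq:par}
Z\ge\frac{C_0\,nN}{\omega\lambda\eps},\qquad
\delta=Z^{-11},\qquad \rho=Z^{-14},\qquad \gamma=Z^{-64},\qquad \xi=\gamma^4 .
\end{equation}
Note that $nNk\le Z/C_0$. Here $\delta$ is the accuracy that we maintain, $\rho$ is the threshold for accepting a residual, $\gamma$ is a penalty on large coefficients, and $\xi$ is the sampling accuracy.

\subsection{The algorithm}

\paragraph{Windows and regions.}
Nonempty intervals of $[N]$ play two roles. A {\em window} $I$ is a set of positions whose letters are visible. A {\em region} $v$ is a set of positions that might form a phrase. A {\em split} $v=uw$ cuts a region into a left region $u$ and a right region $w$. There are at most $N^2$ intervals and at most $N^3/6$ splits.

Fix a window $I$ and $x\in[n]^I$. For $J\subseteq I$ we write $x_J$ for the restriction of $x$ to $J$, and $P(x_J)$ for its marginal probability. Let $\beta_v$ be the sum of $\beta(y)$ over all $y\in[n]^v$ that agree with $x$ on $v\cap I$. It depends only on $v$ and $x_{v\cap I}$, and
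\begin{equation}\label{eq:masked}
\beta_v=\sum_{v=uw}R(\beta_u\otimes\beta_w)\ \ (|v|\ge2),\qquad
\sum_{x_{v\cap I}}\beta_v=s_{|v|},\qquad
P(x)=\frac{\beta_{[N]}(\sigma_0)}{\lambda}.
\end{equation}
Our aim is to find coefficients $c_v\in\R^m$ with $A_{|v|}c_v\approx\beta_v$.

The list of tests initially holds the constant $1$ and the indicators of the $n$ one-letter strings. It only grows, and coefficient vectors computed earlier are padded with zeros. Call $v$ {\em active} if $|v|\ge2$ and $v\cap I\neq\emptyset$. For an inactive region we know a standard basis vector $\bc_v$ with $A_{|v|}\bc_v=\beta_v$ exactly. It selects the constant test if $v\cap I=\emptyset$, and the indicator of the visible letter otherwise.

There is one {\em stage} for each window, and windows are taken in order of length. Stage $I$ produces procedures that compute three things: membership in a set $C_I\subseteq[n]^I$ of {\em certified} strings, coefficients $c^I_v(x)$ for $x\in C_I$ and active $v\supseteq I$, and a function $\hP_I\ge0$ that vanishes outside $C_I$.

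\paragraph{Random contexts.}
Suppose that stage $J$ is complete, and let $J'$ be $J$ with an endpoint removed. Let $q_J(\cdot\mid x_{J'})$ be the distribution on the $n$ extensions of $x_{J'}$ to $J$ that is proportional to $\hP_J$. If $\hP_J$ vanishes on all of them, take the uniform distribution.

For each interval $J\subseteq I$, possibly empty, fix a chain of intervals from $J$ to $I$ that grows by one position at a time. Extend a string along this chain using the distributions $q$, except that the last letter is drawn uniformly. This uses only stages that precede stage $I$. Let $Q_{I|J}(x)$ be the probability that $x_J$ is extended to $x$, with $Q_{I|I}=1$. We abbreviate
$$
Q_I=Q_{I|\emptyset},\qquad O_v=O_v(x)=Q_{I|v\cap I}(x).
$$
Thus $Q_I$ is a probability distribution, and for every function $g$,
\begin{equation}\label{eq:sum}
\sum_{x\in[n]^I}O_v(x)\,g(x_{v\cap I})=\sum_{y\in[n]^{v\cap I}}g(y).
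\end{equation}

\paragraph{The least-squares problem.}
Call $x\in[n]^I$ {\em eligible} if $x_J\in C_J$ for every window $J\subsetneq I$. For an eligible $x$ and an active $v$, define
$$
\bc_v=c_v^{\,v\cap I}(x_{v\cap I})\ \text{ if }v\cap I\ne I,\qquad \bc_v=0\ \text{ if }v\supseteq I .
$$
In all cases $\bc_v$ depends only on $x_{v\cap I}$. These vectors are the point at which we linearize.

Suppose that $O_v>0$ for all active $v$. For each split $v=uw$ of an active region, put $t_{v,u}=(O_v/O_u)\bc_w$ if $u$ is active, and $t_{v,w}=(O_v/O_w)\bc_u$ if $w$ is active. Let $t=t(x)$ be the concatenation of the number $t_0=1$ and all these vectors. Call $x$ {\em admissible} if it is eligible, $O_v>0$ for all active $v$, and $\|t\|_\infty\le\gamma^{-2}$.

For an admissible $x$, introduce an unknown $c_v\in\R^m$ for each active $v$, and set $c_v=\bc_v$ for inactive $v$. For each split $v=uw$ of an active region let
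$$
d_{uw}=\bigl(c_v,\ \ \bc_u\otimes\bc_w-c_u\otimes\bc_w-\bc_u\otimes c_w\bigr).
$$
Given the estimates of Lemma~\ref{lm:gram}, factor them as $\widehat G_{i,j}=L_{i,j}^*L_{i,j}$ with $L_{i,j}$ square, and define $\Delta(x)\ge0$ by
\begin{equation}\label{eq:ls}
\Delta(x)^2=\min_{c}\ \sum_{v\text{ active}}O_v^2\Bigl(\gamma^2\|c_v\|^2+\sum_{v=uw}\|L_{|u|,|w|}\,d_{uw}\|^2\Bigr).
\end{equation}
The objective is a strictly convex quadratic. From now on, $c_v$ and $d_{uw}$ refer to its minimizer. The certified set is
\begin{equation}\label{eq:cert}
C_I=\bigl\{x\text{ admissible}:\ \Delta(x)\le\rho\,O_v(x)\,Q_{v\cap I}(x_{v\cap I})\text{ for all active }v\bigr\}.
\end{equation}
For $x\in C_I$ we set $c^I_v(x)=c_v$ and $\hP_I(x)=\max\{0,\langle\widehat\mu,c_{[N]}\rangle\}$, where $\widehat\mu$ is an estimate of the vector $\mu=(\Exp_{y\sim P}f_j(y))_{j\le m}$.

Write $z=(O_vc_v)_{v}$ and $d=(O_vd_{uw})_{v=uw}$, where $v$ ranges over the active regions. Let $L$ be the block diagonal matrix with a block $L_{|u|,|w|}$ for each split, so that $\Delta^2=\gamma^2\|z\|^2+\|Ld\|^2$. New tests are made from the vector
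$$
\phi(x)=\frac{1}{\Delta(x)}\bigl(\gamma z,\ \gamma^2\,t\otimes Ld\bigr)\in[-1,1]^D,
$$
whose dimension $D$ does not depend on $x$. We put $\phi(x)=0$ if $x$ is not admissible or $\Delta(x)=0$.

\medskip\hrule\medskip
\noindent{\bf Algorithm 1.} For each window $I$, in order of length, repeat the following round until the stage is complete. Every estimate uses fresh samples.
\begin{enumerate}\itemsep=0ex
\item Compute $\widehat G_{i,j}$ as in Lemma~\ref{lm:gram} for all $i+j\le N$, and $\widehat\mu$ with $\|\widehat\mu-\mu\|\le\gamma$. Store them. They determine $\Delta$, $C_I$, $c^I_v$, $\hP_I$ and $\phi$ for this round.
\item The {\em loss} of the round is the probability under $P$ that $x_I$ is eligible but not in $C_I$. Estimate it within $Z^{-2}$. If the estimate is at most $2Z^{-2}$, the stage is complete, and its output is the current $C_I$, $c_v^I$ and $\hP_I$.
\item Otherwise, draw $\zeta\in\{\pm1\}^D$ uniformly and append one test for each active region $v$. The test returns $0$ on strings whose length is not $|v|$. On $y\in[n]^v$, it extends $y_{v\cap I}$ to a random $x\in[n]^I$ according to $Q_{I|v\cap I}$, and returns $\langle\zeta,\phi(x)\rangle/D$.
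\end{enumerate}
Give up once step 3 has been executed $Z^3$ times in total, or if some $\widehat G_{i,j}$ is not positive definite. When all stages are complete, output $\tP(x)=\prod_{i=1}^N q_{[i]}(x_{[i]}\mid x_{[i-1]})$.
\medskip\hrule\medskip

\begin{lemma}\label{lm:time}
Throughout the run, $m\le Z^5$ and $D\le Z^{22}$. The algorithm takes time $Z^{O(1)}$, and $\tP$ is explicit.
\end{lemma}

\begin{proof}
We have $m\le n+1+N^2Z^3\le Z^5$. The vectors $z$, $t$ and $d$ therefore have dimensions at most $Z^7$, $Z^8$ and $Z^{13}$, which bounds $D$.

Consider the computation of $\phi(x)$, $c^I_v(x)$ and $\hP_I(x)$, and of whether $x\in C_I$. It solves one linear system, built from stored numbers and from the outputs of stages $J\subsetneq I$. These outputs are needed at $x_J$ and, in order to normalize $q_J$, at strings that differ from $x_J$ at an endpoint of $J$. An interior position of a subinterval of $J$ is an interior position of $J$. Hence the whole recursion visits only pairs $(J,y)$ in which $y$ agrees with $x$ on the interior of $J$. There are at most $n^2N^2$ such pairs, so dynamic programming takes time $Z^{O(1)}$. No test is called in this computation.

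Running a test, or evaluating $\tP$ on a string or a prefix, takes $O(nN)$ such computations. There are at most $Z^3+N^2$ rounds, and each runs the tests $Z^{O(1)}$ times.
\end{proof}

\subsection{Analysis}

In the next four lemmas we assume that all the estimates made so far have their stated accuracy. We begin by showing that a certificate can be trusted, whatever the tests are.

\begin{lemma}\label{lm:sound}
For every completed stage $I$ and every active $v\supseteq I$, the following hold.
$$
\text{\upshape(i)}\ \sum_{x\in C_I}\|c^I_v(x)\|\le\frac\rho\gamma;\qquad
\text{\upshape(ii)}\ \sum_{x\in C_I}\bigl|A_{|v|}c^I_v(x)-\beta_v\bigr|\le\delta\,\mathbf 1;\qquad
\text{\upshape(iii)}\ \sum_{x\in C_I}\bigl|\hP_I(x)-P(x)\bigr|\le Z\delta .
$$
\end{lemma}

\begin{proof}
We use induction on $|I|$. Let $x\in C_I$, and let $v$ be any active region. For a split $v=uw$ put $r_{uw}=U_{|u|,|w|}d_{uw}$. Since $U_{i,j}^*U_{i,j}\preceq L_{i,j}^*L_{i,j}$, the definitions \eqref{eq:ls} and \eqref{eq:cert} give
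\begin{equation}\label{eq:res}
\max\{\gamma\|c_v\|,\ \|r_{uw}\|\}\le\Delta(x)/O_v\le\rho\,Q_{v\cap I}(x_{v\cap I}).
\end{equation}
For $v\supseteq I$, summing over $x$ proves (i).

For every region put $e_v=A_{|v|}c_v-\beta_v$ and $\be_v=A_{|v|}\bc_v-\beta_v$. Both vanish if $v$ is inactive. By the definition of $d_{uw}$,
$$
B_{|u|,|w|}c_v=r_{uw}+(\beta_u+e_u)\otimes(\beta_w+\be_w)+(\beta_u+\be_u)\otimes(\beta_w+e_w)-(\beta_u+\be_u)\otimes(\beta_w+\be_w).
$$
Apply $R$ and sum over the splits of $v$. By \eqref{eq:AB} and \eqref{eq:masked}, every active $v$ satisfies
\begin{equation}\label{eq:err}
e_v=\sum_{v=uw}R\bigl(e_u\otimes\beta_w+\beta_u\otimes e_w+r_{uw}+e_u\otimes\be_w+\be_u\otimes e_w-\be_u\otimes\be_w\bigr).
\end{equation}
The last three terms vanish unless both $u$ and $w$ are active. In that case $u\cap I$ and $w\cap I$ are proper subintervals of $I$. Then $\be_u$ is a function of $x_{u\cap I}\in C_{u\cap I}$, and by induction the sum of $|\be_u|$ over $C_{u\cap I}$ is at most $\delta\mathbf 1$. The same holds for $w$.

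The vector $e_v$ may depend on all of $x$. For $y\in[n]^{v\cap I}$, let $e_v^{\max}(y)$ be the entrywise maximum of $|e_v|$ over all $x\in C_I$ with $x_{v\cap I}=y$, or zero if there is no such $x$. Put $\eta_v=\sum_ye_v^{\max}(y)$ and $\eta=\max_v\|\eta_v\|_\infty$. In \eqref{eq:err}, take absolute values, bound $|e_u|$ and $|e_w|$ by these maxima, and bound $|r_{uw}|$ using \eqref{eq:norms} and \eqref{eq:res}. The resulting bound depends only on $y=(x_{u\cap I},x_{w\cap I})$. Summing over $y$ yields
$$
\eta_v\le\kappa\mathbf 1+\sum_{v=uw}R\bigl(\eta_u\otimes s_{|w|}+s_{|u|}\otimes\eta_w\bigr),
\qquad\text{where }\kappa=N\bigl(\rho/\omega+2\delta\eta+\delta^2\bigr).
$$
By induction on $|v|$ we get $\eta_v\le\kappa F_{|v|}$, so $\eta\le N^2\kappa$ by Lemma~\ref{lm:green}. As $2N^3\delta\le1/2$, this gives
$$
\eta\le2N^3(\rho/\omega+\delta^2)\le\delta/2 .
$$
For $v\supseteq I$ the sum in (ii) equals $\eta_v$, which proves (ii).

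Finally, $\langle\mu,c_{[N]}\rangle=(A_Nc_{[N]})(\sigma_0)/\lambda$. By \eqref{eq:masked} and (i), the sum in (iii) is at most $\eta/\lambda+\gamma\cdot\rho/\gamma\le Z\delta/2$.
\end{proof}

Next we show that the random contexts resemble the true ones. At any point of the run, call $x\in[n]^N$ {\em typical} if $P(x)>0$ and
$$
q_J(x_J\mid x_{J'})\ge(1-2/Z)\,P(x_J)/P(x_{J'})
$$
for every completed stage $J$ with $x_J\in C_J$ and every $J'$ obtained by removing an endpoint of $J$.

\begin{lemma}\label{lm:typical}
A string drawn from $P$ is typical with probability at least $1-Z^{-7}$. During stage $I$, if $x$ is typical and $x_I$ is eligible, then for every window $I'\subseteq I$ and every interval $J\subseteq I'$, possibly empty,
\begin{equation}\label{eq:dom}
Q_{I'|J}(x_{I'})\ge\frac{P(x_{I'})}{2n\,P(x_J)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix a completed $J$. By Lemma~\ref{lm:sound}(iii), the strings $y\in C_J$ with $\hP_J(y)<(1-1/Z)P(y)$ have total probability at most $Z^2\delta$. Since $\hP_J$ vanishes outside $C_J$, we also have $\sum_y\max\{0,\hP_J(y)-P(y)\}\le Z\delta$. So for each of the at most two choices of $J'$, the sum of $\hP_J$ over the extensions of $x_{J'}$ exceeds $(1+1/Z)P(x_{J'})$ with probability at most $Z^2\delta$. A string of positive probability that avoids these events for all $J$ is typical, and $3N^2Z^2\delta\le Z^{-7}$.

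For \eqref{eq:dom}, the case $J=I'$ is trivial. Otherwise let $J''$ be the interval just before $I'$ in the chain from $J$ to $I'$. All the windows that precede $I'$ in the chain are proper subintervals of $I$, so $x$ is certified on them. Hence $Q_{I'|J}(x_{I'})\ge\frac1n(1-2/Z)^NP(x_{J''})/P(x_J)$, and $P(x_{J''})\ge P(x_{I'})$.
\end{proof}

Define the {\em cost} of a round to be the sum of $\Delta(x)$ over all admissible $x\in[n]^I$. By Lemma~\ref{lm:sound}(i) and the definition of $\bc_w$, every region $w$ satisfies
\begin{equation}\label{eq:cbar}
\sum_{x_{w\cap I}}\|\bc_w\|\le\max\{n,\rho/\gamma\}\le1/\gamma ,
\end{equation}
where the sum is over the distinct restrictions of eligible strings.

\begin{lemma}\label{lm:loss}
A round of cost at most $3Z^{-19}$ has loss at most $Z^{-2}$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of eligible strings in $[n]^I$ that are restrictions of typical strings. By Lemma~\ref{lm:typical}, the loss is at most $Z^{-7}+P(\mathcal G\setminus C_I)$, and all the $O_v$ are positive on $\mathcal G$. For a split $v=uw$ with $u$ active, \eqref{eq:dom}, \eqref{eq:sum} and \eqref{eq:cbar} give
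$$
\sum_{x\in\mathcal G}P(x)\,\|t_{v,u}\|\le2n\sum_{x\in\mathcal G}O_v(x)\,P(x_{u\cap I})\,\|\bc_w\|\le2n/\gamma ,
$$
and the same holds for $t_{v,w}$. By Markov's inequality, the strings of $\mathcal G$ that are not admissible have probability at most $2nN^3\gamma$.

For $x\in\mathcal G$, two applications of \eqref{eq:dom} give $O_v(x)Q_{v\cap I}(x_{v\cap I})\ge P(x)/(4n^2)$. So if $x\in\mathcal G$ is admissible but not certified, then $P(x)<4n^2\Delta(x)/\rho$. Such strings have total probability at most $12n^2Z^{-19}/\rho\le Z^{-3}$. The three contributions add up to less than $Z^{-2}$.
\end{proof}

The remaining lemma is the heart of the argument: a round of high cost produces a useful test. We measure progress by
$$
\Phi=\sum_{\ell=2}^N\log_2\det(\xi^{-2}\Sigma_\ell),\qquad\text{where }\Sigma_\ell=\xi^2\,\mathrm{Id}+W_\ell W_\ell^*\ \text{ acts on }H_\ell .
$$
Appending a test adds a positive semidefinite term to each $\Sigma_\ell$, so $\Phi$ never decreases. Since $\dim H_\ell\le Nk^2$ and $\|W_\ell\|^2\le mN\le Z^6$,
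\begin{equation}\label{eq:pot}
0\le\Phi\le N^2k^2\log_2(1+Z^{518})\le Z^3/8 .
\end{equation}

\begin{lemma}\label{lm:progress}
If step 3 is executed in a round of cost greater than $3Z^{-19}$, then with probability at least $1/2$ over $\zeta$ it increases $\Phi$ by at least $1$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the direct sum of the spaces $H_{|v|}$ over the active regions. A vector $g\in\mathcal H$ has a block $g_v\in H_{|v|}$ for each active $v$, and this block has a component $g_{u,w}\in H\otimes H$ for each split $v=uw$. Let $W$ and $\Sigma$ be block diagonal, with blocks $W_{|v|}$ and $\Sigma_{|v|}$. Let $U$ and $E$ be block diagonal, with blocks $U_{|u|,|w|}$ and $E_{|u|,|w|}$. Both $W$ and $U$ map into $\mathcal H$. From $L^*L=U^*U+E$ and $\Sigma=\xi^2\mathrm{Id}+WW^*$ we get
\begin{equation}\label{eq:ops}
\|UL^{-1}\|\le1,\qquad\|EL^{-1}\|\le\xi,\qquad\|\Sigma^{-1/2}W\|\le1,\qquad\|\Sigma^{-1/2}\|\le1/\xi .
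\end{equation}

\smallskip\noindent{\em The linear system.}
Let $x$ be admissible. We can write $d=X_tz-h$, where the block of $X_tz$ for the split $v=uw$ is
$$
\bigl(t_0z_v,\ -z_u\otimes t_{v,u}-t_{v,w}\otimes z_w\bigr),
$$
with the term of an inactive child omitted. The corresponding block of $h$ is $O_v\,(0,\bc_u\otimes\bc_w)$ multiplied by $-1$, $0$ or $1$, according as two, one or none of $u,w$ are active. With the same convention, define $Y_t:\mathcal H\to\mathcal H$ by
$$
(Y_tg)_{u,w}=t_0\,g_{u,w}-Tg_u\otimes A_{|w|}t_{v,u}-A_{|u|}t_{v,w}\otimes Tg_w .
$$
By \eqref{eq:AB} we have $UX_t=Y_tW$. Both maps are linear in $t$. So $X_t=\sum_at_aX^{(a)}$ and $Y_t=\sum_at_aY^{(a)}$, where $a$ runs over the coordinates of $t$, the maps $X^{(a)}$ and $Y^{(a)}$ do not depend on $x$, and
$$
\|X^{(a)}\|\le1,\qquad\|Y^{(a)}\|\le\sqrt N/\omega\le Z.
$$

Let $b=b(x)\in\mathcal H$ have components $b_{u,w}=O_v\,\beta_u\otimes\beta_w$. By \eqref{eq:masked}, $Tb_u=O_u\beta_u$ for active $u$. Substituting, and writing $\be_u=A_{|u|}\bc_u-\beta_u$ as before, we find
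$$
(Y_tb-Uh)_{u,w}=O_v\,\be_u\otimes\be_w .
$$
This is zero unless both $u$ and $w$ are active, and then Lemma~\ref{lm:sound}(ii) applies to both factors. The norm of a vector of $H$ is at most the sum of its $k$ absolute entries. Using \eqref{eq:sum} and \eqref{eq:cbar}, and summing over admissible $x$, we obtain
\begin{equation}\label{eq:rem}
\sum_x\|Y_tb-Uh\|\le N^3(k\delta)^2\le Z^{-19},\qquad
\xi\sum_x\|h\|\le\xi N^3\gamma^{-2}\le Z^{-19}.
\end{equation}

\smallskip\noindent{\em The dual solution.}
The minimizer of $\gamma^2\|z\|^2+\|L(X_tz-h)\|^2$ satisfies
\begin{equation}\label{eq:opt}
\gamma^2z+X_t^*(U^*U+E)d=0 .
\end{equation}
Put $\chi=Y_t^*Ud\in\mathcal H$. Taking the inner product of \eqref{eq:opt} with $z$, and using $X_tz=d+h$, gives
$$
\Delta^2=-\langle Uh,Ud\rangle-\langle h,Ed\rangle
=-\langle b,\chi\rangle+\langle Y_tb-Uh,\,Ud\rangle-\langle h,Ed\rangle .
$$
By \eqref{eq:ops}, $\|Ud\|\le\Delta$ and $\|Ed\|\le\xi\Delta$. Divide by $\Delta$ and sum over the admissible $x$ with $\Delta(x)>0$. The cost exceeds $3Z^{-19}$, so \eqref{eq:rem} implies
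\begin{equation}\label{eq:corr}
-\sum_x\frac{\langle b(x),\chi(x)\rangle}{\Delta(x)}>Z^{-19}.
\end{equation}

On the other hand, $UX_t=Y_tW$ and \eqref{eq:opt} give $W^*\chi=-\gamma^2z-X_t^*Ed$. Therefore
\begin{align*}
\Sigma^{1/2}\chi&=\xi^2\Sigma^{-1/2}\chi+\Sigma^{-1/2}WW^*\chi\\
&=-\gamma\,\Sigma^{-1/2}W(\gamma z)+\sum_a\gamma^{-2}\Bigl(\xi^2\Sigma^{-1/2}Y^{(a)*}UL^{-1}-\Sigma^{-1/2}WX^{(a)*}EL^{-1}\Bigr)(\gamma^2t_aLd).
\end{align*}
By \eqref{eq:ops}, the operator applied to $\gamma z$ has norm at most $\gamma$. The operator applied to each $\gamma^2t_aLd$ has norm at most $\gamma^{-2}\xi(Z+1)\le\gamma$. None of these operators depends on $x$. Hence there are vectors $M_1,\ldots,M_D\in\mathcal H$, of norm at most $\gamma$ and independent of $x$, such that
$$
\Sigma^{1/2}\chi(x)/\Delta(x)=\sum_{j=1}^D\phi_j(x)M_j .
$$

\smallskip\noindent{\em The new test.}
Let $g^{(j)}=\sum_x\phi_j(x)b(x)$, the sum being over admissible $x$. Then \eqref{eq:corr} becomes
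$$
Z^{-19}<-\sum_j\langle\Sigma^{-1/2}g^{(j)},M_j\rangle\le\gamma D\max_j\|\Sigma^{-1/2}g^{(j)}\| .
$$
So some $j$ has $\|\Sigma^{-1/2}g^{(j)}\|>Z^{45}/D\ge ND$. There are at most $N^2$ active regions, so one of them satisfies $\|\Sigma_{|v|}^{-1/2}g^{(j)}_v\|\ge D$.

Consider the test that step 3 appends for this $v$. On $y\in[n]^v$, its expected output is the sum of $O_v(x)\langle\zeta,\phi(x)\rangle/D$ over all $x$ with $x_{v\cap I}=y_{v\cap I}$. The column that it adds to $W_{|v|}$ is therefore
$$
\sum_xO_v(x)\,\frac{\langle\zeta,\phi(x)\rangle}{D}\,\bigl(\beta_u\otimes\beta_w\bigr)_{v=uw}=\frac1D\sum_j\zeta_j\,g^{(j)}_v .
$$
By Lemma~\ref{lm:det}, this at least doubles $\det\Sigma_{|v|}$ with probability at least $1/2$.
\end{proof}

\begin{proposition}\label{prop:fixed}
With probability at least $1-Z^{-2}$, Algorithm 1 outputs $\tP$ with $\TV(P,\tP)\le\eps$.
\end{proposition}

\begin{proof}
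By Lemma~\ref{lm:gram} and Hoeffding's inequality, $Z^{O(1)}$ samples make all the estimates of a round accurate with probability at least $1-Z^{-6}$, conditionally on the past. So all the estimates of the run are accurate except with probability $2Z^{-3}$.

As long as they are accurate, a round that reaches step 3 has loss greater than $Z^{-2}$. By Lemmas~\ref{lm:loss} and~\ref{lm:progress}, it raises $\Phi$ by at least $1$ with conditional probability at least $1/2$. By \eqref{eq:pot}, there can be at most $Z^3/8$ such increases. By Azuma's inequality, the probability that the estimates are accurate and yet the algorithm gives up is at most $e^{-Z^3/4}$.

Suppose then that the estimates are accurate and all stages are completed. The last round of each stage has loss at most $3Z^{-2}$. If $x\in[n]^N$ is uncertified on some window, then its restriction to a minimal such window is eligible. So $x\sim P$ is certified on all windows except with probability $3N^2Z^{-2}$. If $x$ is also typical, then $\tP(x)\ge(1-2/Z)^NP(x)$. Hence
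$$
\TV(P,\tP)=\sum_x\max\{0,P(x)-\tP(x)\}\le3N^2Z^{-2}+Z^{-7}+2N/Z\le\eps .\qedhere
$$
\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
Estimate the probability of each sentence length $\ell\le N$ within $\eps/(16N)$, and keep the lengths whose estimate is at least $\eps/(8N)$. A kept length has probability at least $\eps/(16N)$, and a discarded length $\ell\le N$ has probability at most $3\eps/(16N)$. So the vector of kept estimates is within $\eps/4+3\eps/16\le\eps/2$ of the true length distribution in $L_1$. After normalization, it is within $\eps/2$ in total variation.

For each kept length, learn the conditional law within $\eps/4$. For $\ell=1$ use empirical frequencies. For $\ell\ge2$ apply Proposition~\ref{prop:fixed} with $Z=\lceil64C_0nN^2/(\omega\eps^2)\rceil$, obtaining sentences of length $\ell$ by rejection. Mix the results with the normalized weights. The mixture is explicit, and its error is at most $3\eps/4$. With polynomially many samples, the total failure probability is at most $NZ^{-2}+\eps/2\le\eps$. No more than $N+1$ letters of any string need to be read.
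\end{proofof}

\paragraph{Precision.}
We have counted arithmetic operations, but the bound also holds for bit operations. Round the outputs $c^I_v(x)$ and $\hP_I(x)$ of each stage toward zero, to multiples of $n^{-N}Z^{-20}$. This preserves part (i) of Lemma~\ref{lm:sound}. It changes the sums in (ii) and (iii) by at most $Z^{-15}$, and these parts were proved with a factor of two to spare. Also let each test return a random sign with the prescribed mean. Then all stored numbers and all linear systems are rational with polynomially many bits. Square roots occur only in the biases of coin flips, which can be approximated with exponentially small error.

\section{Learning hierarchical mixtures: a reduction}\label{sec:hier}

A {\em hierarchical mixture} of depth $d$ has a finite set of {\em types} at each level $1,\ldots,d$, and the types at level $0$ are the letters of $[n]$. Each type $\sigma$ at level $j\ge1$ is an arbitrary distribution $M_j(\sigma,\cdot)$ over the types at level $j-1$. A sample is generated as follows, for known branching numbers $K_1,\ldots,K_d\ge2$. The root receives a type at level $d$ from an arbitrary distribution. A node of type $\sigma$ at level $j$ has $K_j$ children, whose types are drawn independently from $M_j(\sigma,\cdot)$. We observe the letters at the $N=\prod_jK_j$ leaves, in order. For $d=1$ this is a $K_1$-snapshot of a finite mixture on $[n]$, as in~\cite{RSS14,LRSS15}.

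We reduce this problem to Theorem~\ref{thm:main}. To handle odd branching numbers we need slightly longer rules.

\begin{lemma}\label{lm:three}
Theorem~\ref{thm:main} remains true if a nonterminal may also be rewritten as three nonterminals.
\end{lemma}

\begin{proof}
For every pair $\tau,\tau'$ add a nonterminal $[\tau\tau']$, whose only rule produces $\tau\tau'$. Replace each right-hand side $\tau\tau'\tau''$ by $[\tau\tau']\,\tau''$. If $(y_1,y_2)$ and $(y_1',y_2')$ are independent $2$-snapshots, then $(y_1y_1',y_2y_2')$ is a $2$-snapshot of the new nonterminals, with weights $\pi_\tau\pi_{\tau'}$. Using each kind of snapshot with probability $1/2$ gives all nonterminals weight at least $\omega^2/2$.
\end{proof}

\begin{theorem}\label{thm:hier}
Consider an arbitrary hierarchical mixture in which, for $1\le j\le d$, a node at level $j$ has each type of that level with probability at least $\omega$. From independent samples of the leaves one can compute, in time $\poly(n,N,1/\omega,1/\eps)$ and with probability at least $1-\eps$, an explicit distribution within total variation distance $\eps$ of the law of the leaves.
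\end{theorem}

\begin{proof}
Let $h_j=\lfloor K_j/2\rfloor$. For each type $\sigma$ at level $j\ge1$ and each $1\le r\le h_j$, introduce a nonterminal $[\sigma,r]$. It will generate the leaves below $r$ children of a node of type $\sigma$. Let $\mathrm{all}(\sigma)$ be the word $[\sigma,h_j][\sigma,h_j]$, followed by $[\sigma,1]$ if $K_j$ is odd. The rules are as follows.
\begin{itemize}\itemsep=0ex
\item For $r\ge2$, $[\sigma,r]\to[\sigma,r-1][\sigma,1]$ with probability one.
\item At level $1$, $[\sigma,1]\to a$ with probability $M_1(\sigma,a)$.
\item At level $j\ge2$, $[\sigma,1]\to\mathrm{all}(\tau)$ with probability $M_j(\sigma,\tau)$.
\item The start symbol produces $\mathrm{all}(\sigma)$ with the probability that the root has type $\sigma$.
\end{itemize}
The sentences of this grammar have the law of the leaves.

Fix $j$ and $r\le h_j$. In a fresh sample, take the leftmost node at level $j$, and read the leaves below its first $r$ children and below its next $r$ children. This is a $2$-snapshot of the nonterminals $[\sigma,r]$ of level $j$, in which each has weight at least $\omega$. Two independent samples form a $2$-snapshot of the start symbol. Choose uniformly among these $1+\sum_jh_j\le N$ kinds of snapshot. Every nonterminal then has weight at least $\omega/N$, and Lemma~\ref{lm:three} applies.
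\end{proof}

\section{Learning the mixture in transportation distance}\label{sec:tran}

We return to an arbitrary grammar with $k\ge2$ nonterminals, and recover all its constituents together with their weights. The observation is that a snapshot is itself a sentence of a larger grammar. We learn its law, and then predict the last phrase of a snapshot from the others.

\begin{theorem}\label{thm:tran}
Let $\mix$ be a mixture of the constituents of an arbitrary grammar, with all weights at least $\omega$, and let the expected length of a $1$-snapshot be at most $\bar\ell$. From $K$-snapshots with $K=O(\eps^{-2}\log k)$ one can compute, in time $\poly(n,\bar\ell,1/\omega,1/\eps)$, a finite mixture $\tmix$ of efficiently samplable distributions such that $\tran(\mix,\tmix)\le\eps$ with probability at least $0.99$.
\end{theorem}

\begin{proof}
We may assume $\eps\le1$. Let $\eps'=\eps/1200$, $r=\lceil2\ln k/\eps'^2\rceil$ and $K=2r$. Add to the grammar a letter $\#$, a nonterminal $\sigma_\#\to\#$, and nonterminals $[\sigma,i]$ for $1\le i\le r$ with the rules
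$$
[\sigma,1]\to\sigma\,\sigma_\#,\qquad[\sigma,i]\to[\sigma,i-1][\sigma,1]\quad(i\ge2).
$$
Add also a new start symbol that produces $[\sigma,r][\sigma,1]$ with probability $\pi_\sigma$. A sentence is now an $(r+1)$-snapshot of $\mix$, written as $y_1\#\cdots y_{r+1}\#$. Let $P$ be its law. Its expected length is at most $(r+1)(\bar\ell+1)$.

A $2i$-snapshot of $\mix$ gives a $2$-snapshot of the nonterminals $[\sigma,i]$. Snapshots of the old nonterminals, of $\sigma_\#$ and of the start symbol are also available. Choosing uniformly among these $r+3$ kinds gives all nonterminals weight at least $\omega/(r+3)$. By Markov's inequality, Theorem~\ref{thm:main} applies with $N=\lceil4(r+1)(\bar\ell+1)/\eps'\rceil$. With probability at least $1-\eps'$ it returns an explicit $\tP$ with $\TV(P,\tP)\le\eps'$. Fix such a $\tP$.

Let $h=y_1\#\cdots y_r\#$ be a fresh $r$-snapshot, with hidden nonterminal $\sigma$. Let $\widetilde p_h$ be the law of the continuation of $h$ under $\tP$, with all letters $\#$ deleted. If the prefix $h$ has probability zero under $\tP$, choose $\widetilde p_h$ arbitrarily. Let $p_h$ be the true law of $y_{r+1}$ given $h$. No possible $h$ is a prefix of another, so the triangle inequality gives
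$$
\Exp\|p_h-\widetilde p_h\|_1\le2\|P-\tP\|_1\le4\eps' .
$$
To compare $p_h$ with $p^\sigma$ we use a standard entropy argument. The mutual informations $I(\sigma;y_{i+1}\mid y_1,\ldots,y_i)$, for $0\le i\le r$, add up to at most $\ln k$. They are nonincreasing in $i$, because the $y_i$ are independent and identically distributed given $\sigma$. So the last one is at most $\ln k/(r+1)$. It equals the expected relative entropy of $p^\sigma$ with respect to $p_h$, and Pinsker's inequality gives $\Exp\|p^\sigma-p_h\|_1\le\eps'$.

Draw $m=\lceil k/\eps'^2\rceil$ fresh $r$-snapshots $h_1,\ldots,h_m$, and let $\tmix$ be uniform on $\widetilde p_{h_1},\ldots,\widetilde p_{h_m}$. If $\sigma_1,\ldots,\sigma_m$ are their hidden nonterminals and $\widehat\pi$ is the empirical distribution of these, then
$$
\Exp\tran(\mix,\tmix)\le\Exp\|\pi-\widehat\pi\|_1+\frac1m\sum_i\Exp\|p^{\sigma_i}-\widetilde p_{h_i}\|_1\le\sqrt{k/m}+5\eps'\le\eps/200 .
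$$
By Markov's inequality, the total failure probability is at most $1/200+\eps'\le0.01$.
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proofof}{Lemma~\ref{lm:green}}
In a random derivation tree with root $\sigma$, count the nonterminal nodes that have fewer than $\ell$ letters outside their own span. The root is always counted. If the right subtree of the root yields $j$ letters, then a node of the left subtree is counted exactly when fewer than $\ell-j$ letters of the left subtree lie outside its span. The symmetric statement holds for the right subtree, and the two subtrees are independent given the first rule. So the expected count satisfies the recurrence that defines $F_\ell(\sigma)$, and is equal to it.

Distinct nonterminal nodes have distinct spans. Hence for each pair $(a,b)$, at most one node has exactly $a$ letters to its left and $b$ to its right. There are at most $\ell^2$ pairs with $a+b<\ell$.
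\end{proofof}

\begin{proofof}{Lemma~\ref{lm:gram}}
Each column of $U_{i,j}$ has the form $\sum_{y,y'}\psi(y,y')\,\beta(y)\otimes\beta(y')$. Here $\psi(y,y')$ is zero unless $|y|=i$ and $|y'|=j$, in which case it is $f_a(yy')$ or $f_a(y)f_{a'}(y')$. Let $(y_1,y_2)$ and $(y_1',y_2')$ be independent $2$-snapshots. Conditioning on their hidden nonterminals shows that the inner product of the columns given by $\psi_1$ and $\psi_2$ is $\Exp[\psi_1(y_1,y_1')\psi_2(y_2,y_2')]$. Running the tests with independent coins gives an unbiased estimate of it in $[-1,1]$.

By Hoeffding's inequality, we can estimate all the entries of the Gram matrix, symmetrically, within $\xi^2/(3(m+m^2))$. The error then has operator norm at most $\xi^2/3$. Adding $\frac23\xi^2\,\mathrm{Id}$ gives $\widehat G_{i,j}$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lm:det}}
Fix all the signs except $\zeta_j$. The two possible values of $\Sigma^{-1/2}g$ are at distance at least $2$, so one of them has norm at least $1$. Finally, $\det(\Sigma+gg^*)=(1+\|\Sigma^{-1/2}g\|^2)\det\Sigma$.
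\end{proofof}

\section{Aperture one does not suffice}\label{app:hard}

The construction below is that of~\cite{KMRRSS94}. We only check that $1$-snapshots are of no help with it.

\begin{proposition}\label{prop:hard}
Suppose that the conclusion of Theorem~\ref{thm:main} can be achieved from sentences and $1$-snapshots, for $n=2$ and uniform weights. Then parities can be learned in polynomial time from uniform examples with noise rate $0.1$.
\end{proposition}

\begin{proof}
Let $s\in\{0,1\}^{N-1}$ be the unknown parity. Use two nonterminals $\tau_0\to0$ and $\tau_1\to1$, and nonterminals $[i,b]$ for $i\in[N]$ and $b\in\{0,1\}$. For $i<N$ and each bit $a$, let $[i,b]\to\tau_a\,[i+1,b\oplus s_ia]$ with probability $1/2$. Let $[N,b]$ produce $b$ with probability $0.9$, and $1-b$ otherwise. With start symbol $[1,0]$, a sentence is a uniform example followed by its noisy label. The average of the constituents of $[i,0]$ and $[i,1]$ is uniform on strings of length $N-i+1$. So $1$-snapshots can be generated without knowing $s$.

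Run the assumed learner with $\eps=1/(100N)$, and let $g(x)$ be the bit $b$ that maximizes $\tP(xb)$. Each $x$ with $g(x)\neq\langle s,x\rangle\bmod2$ contributes at least $0.8\cdot2^{-(N-1)}$ to the $L_1$ error. So when the learner succeeds, such $x$ form a fraction at most $2.5\eps$. For a uniform $x$, with probability at least $0.97$, $g$ is then correct at $x$ and at all its $N-1$ neighbors in the cube. These values determine $s$.
\end{proof}

\end{document}
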